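# Private Mean Estimation Needs $d^2$ Bits of a General Covariance, but Only $d/n$ Bits of a Diagonal One

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaucher, Linder, Smith, Ullman, and Zakynthinou showed that a differentially private estimator of a Gaussian mean pays a dimension-dependent price for not knowing the covariance. We determine how much it must know to avoid this price. Suppose the estimator receives $n$ samples in $\mathbb R^d$ and $b$ bits of advice computed from the covariance. Up to logarithmic factors, its optimal worst-case error exceeds the known-covariance error by a factor of $1+\sqrt{d/(n+b/d)}$ for general covariances, and by a factor of $1+\sqrt{d/(n(n+b))}$ for diagonal ones. In the general case, each additional high-variance direction costs about $d$ bits. In the diagonal case, advice and samples multiply: each bit lets the estimator locate about $n$ more high-variance coordinates. Our lower bounds hold on the priors of Gaucher et al. and, at $b=0$, remove the logarithmic losses from their theorems.

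## 1 Introduction

A private algorithm can use less noise when it knows the directions in which its data vary. Existing guarantees mostly treat this knowledge as either complete or absent. To understand an impossibility result for unknown covariance, one should also ask how much information about the covariance it can withstand.

**Gaussian mean estimation.** The task is to estimate $\mu\in\mathbb R^d$ in Euclidean norm from $n$ samples of $\mathcal N(\mu,\Sigma)$, subject to $(1,\delta)$-differential privacy. When $\Sigma$ is given, the optimal error is, up to logarithmic factors [DJYZZ24],
$$
\mathrm{err}_{\rm known}(\Sigma)=\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\frac{\operatorname{tr}\Sigma^{1/2}}{n}.
$$
Gaucher et al. [GLSUZ26] proved that this error is out of reach when $\Sigma$ is unknown, even if it is promised to be diagonal.

**Summary of our contributions.** We let a helper who knows $\Sigma$, but sees neither $\mu$ nor the sample, publish $b$ bits. For every $b$, we find the optimal ratio of the resulting error to $\mathrm{err}_{\rm known}$.

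| Setting | Error blowup with $b$ bits | Bits needed for polylogarithmic blowup |
|---|---|---|
| General covariance | $\tilde\Theta\Big(1+\sqrt{\frac{d}{n+b/d}}\Big)$ | $\tilde\Theta(d^2)$ if $n\ll d$; none if $n\ge d$ |
| Diagonal covariance | $\tilde\Theta\Big(1+\sqrt{\frac{d}{n(n+b)}}\Big)$ | $\tilde\Theta(d/n)$ if $n\ll\sqrt d$; none if $n\ge\sqrt d$ |

*Table 1. Worst-case blowup over each class. The entries are derived in Appendix B.*

For diagonal $\Sigma$, a helper could simply list about $b$ high-variance coordinates. Our estimator extracts about $nb$ of them from the same number of bits, and our lower bound shows that no estimator does substantially better.

### 1.1 Our results

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) [DMNS06] if $\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$ for every event $E$ and all datasets $X,X'$ that differ in one entry.

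**Definition 1.1 (Advice).** A *$b$-bit scheme* consists of a public random seed $R$, an advice function $a(\Sigma,R)\in\{0,1\}^b$, and an estimator $\hat\mu=\mathcal M(\,\cdot\,;a,R)$ that is $(1,\delta)$-DP for every fixed $(a,R)$.

The *Bayes risk* $\mathfrak R^b(\mathcal P,n)$ is the least error that such a scheme achieves with probability $3/4$ when $(\mu,\Sigma)\sim\mathcal P$. The *blowup* of a class of covariances is the least $B$ for which some scheme has error at most $B\cdot\mathrm{err}_{\rm known}(\Sigma)$ with probability $3/4$, for every $\mu$ and every $\Sigma$ in the class.

Privacy must hold even when the advice is wrong. Throughout, $C$ and $c$ denote sufficiently large and sufficiently small positive constants, and tildes hide powers of $\log(nd/\delta)$. Upper bounds assume $n\ge C\log^C(d/\delta)$, and two-sided bounds also assume $\delta\le c/n$.

We use the two priors of [GLSUZ26]. In both, $\mu\sim\mathcal N(0,d^2I_d)$ is independent of $\Sigma$.

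**General covariance.** Under $\mathcal P_{\rm sub}$, the covariance is the projector onto a uniformly random $k$-dimensional subspace. For any fixed $\zeta\in(0,1]$ and $n\ll k\ll d$, Theorem 2.1 and Proposition A.3 give
$$
\Omega_\zeta\Big(\frac kn+2^{-(1+\zeta)b/(dk)}\frac{\sqrt{dk}}n\Big)\le\mathfrak R^b(\mathcal P_{\rm sub},n)\le\tilde O\Big(\frac kn+2^{-b/(dk)}\frac{\sqrt{dk}}n\Big).
$$
The case $b=0$, $n\log n\lesssim k$ of the lower bound is [GLSUZ26, Theorem 2.1]. That bound therefore survives $dk$ bits of advice, and afterwards decays at essentially the rate obtained by quantizing the subspace.

**Diagonal covariance.** Under $\mathcal P_{\rm diag}$, we have $\Sigma=\operatorname{Diag}(\sigma_j^2)$, where the $\sigma_j^{-2}$ are independent $\chi^2_1$ variables. Theorems 3.1 and 4.1 give
$$
\mathfrak R^b(\mathcal P_{\rm diag},n)=\tilde\Theta\Big(\frac d{\sqrt n}+\frac{d^{3/2}}{n^{3/2}\sqrt{n+b}}\Big), \tag{1}
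$$
and the lower bound loses no logarithms. At $b=0$, it improves the bound $d^{3/2}/(n^2\log d)$ of [GLSUZ26, Theorem 3.2] to $d^{3/2}/n^2$. This term survives $n$ bits of advice, but $d/n^2$ bits close the gap to the known-covariance risk, up to logarithmic factors.

The blowup $\sqrt d/n^{3/2}$ reported in [GLSUZ26] is the ratio on this particular prior. The larger worst-case ratio in Table 1 arises when the biggest variances are capped.

**Estimation in Mahalanobis norm.** Gaucher et al. also rule out finite Mahalanobis error when $n\le d-2$. No finite amount of advice changes this (Proposition 5.1).

### 1.2 Our techniques

Our lower bounds use two approximate conditional independences. Given $\Sigma$, privacy lets us treat the estimation error as independent of the centered sample, at a multiplicative cost of $e^{2n}$. Given the centered sample, we may treat the error as independent of $\Sigma$, at a cost of $2^b$.

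**General covariance.** The proof in [GLSUZ26] passes through the task of privately producing one vector correlated with the subspace. Advice of $O(d)$ bits solves that task, so we need a different argument.

We consider the *quiet subspace*, consisting of the directions in which the estimator adds little noise. An accurate estimator is quiet in most directions. Unless it has about $dk$ bits of advice, it cannot keep these directions away from the unobserved part of the range of $\Sigma$. The overlap then exposes too much of the empirical mean.

**Diagonal covariance.** Like [GLSUZ26], we select the coordinates on which the error is large. Accuracy forces the selection to correlate with a score $V(\Sigma)$ that rewards roughly the $k$ largest variances. We split $V=T+W$, where $T$ is centered given $\Sigma$ and $W$ is centered given the sample. Under the corresponding independence, a large correlation with either part has probability $e^{-\Omega(k/n)}$. Hence $k/n\lesssim n+b$.

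**The matching estimator.** The helper draws $k$ coordinates with probabilities proportional to $\sigma_j$ and publishes only a hash of the list. A group of $m+1$ samples estimates these probabilities to relative entropy $1/m$, so it can decode the entire list from $O(1+k/m)$ hash bits. Disjoint groups decode the same list, which can then be released privately and used to shape the noise.

The decoder takes exponential time. We leave open whether the tradeoff can be achieved efficiently, and how it depends on $\varepsilon$.

### 1.3 Related work

**Private mean estimation and side information.** The closest work is [GLSUZ26], which treats the endpoints $b=0$ and $b=\infty$. Noise shaped by $\Sigma^{1/2}$ comes from [ALNP24, DJYZZ24], and our final averaging step rests on [TCKMS22]. Other models of side information include public samples [BKS22] and predictions [KADV23].

**Lower bounds.** Lemma 2.2 is a simple version of the max-information bound of [RRST16]. For a recent information-theoretic route to privacy lower bounds, see [LB26]. The clipped test in Lemma 2.4 follows [DSSUV15]. That lemma extends the coordinate-wise bound stated in [GLSUZ26, Proposition 3.6] by letting the coordinates depend on the sample. The selection step, weighted variance statistic, and integration by parts in Section 3 are adapted from [GLSUZ26], which builds on [SU17].

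**Coding and stability.** Our advice is a code with side information at the decoder [WZ76], in the common-reconstruction sense of [Ste09]. Transmitting a random draw at the cost of a relative entropy appears in [BR11]. We use the Poisson matching lemma of [LA21]. Privately releasing a value on which disjoint groups agree is standard [DL09, TS13], and was combined with correlated sampling in [GKM21].

## 2 Lower bound for general covariance with advice

**Theorem 2.1.** *For every $\zeta\in(0,1]$ there is $c>0$ with the following property. If $1/c\le n\le ck$, $k\le cd$, and $\delta\le c/n$, then under $\mathcal P_{\rm sub}$ every $b$-bit scheme satisfies*
$$
\Pr\Big[\|\hat\mu-\mu\|\ge c\Big(\frac kn+2^{-(1+\zeta)b/(dk)}\frac{\sqrt{dk}}n\Big)\Big]\ge0.9 .
$$

The following notation is used in all our lower bounds. Write the sample as $X+\mu$, where $X=(x_1,\dots,x_n)$ and $x_i\sim\mathcal N(0,\Sigma)$. Put $A=(a,R)$, and let
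$$
y=\mathcal M(X+\mu;A)-\mu
$$
be the error. Regarding $\mu$ as internal randomness, $y$ is a $(1,\delta)$-DP function of $X$ for each fixed $A$.

Let $\bar x$ be the mean of $X$, and let $\tilde X=(x_i-\bar x)_i$. Define the *noise*
$$
\xi=\mathcal M(\tilde X+\mu';A)-\mu',
$$
where $\mu'\sim\mathcal N(0,d^2I_d)$ is independent of $(\Sigma,A,X)$. It has two properties:

- **(N1)** Given $(\tilde X,A)$, the noise $\xi$ is independent of $\Sigma$.
- **(N2)** Given $\Sigma$, the vector $\bar x\sim\mathcal N(0,\Sigma/n)$ is independent of $(\tilde X,A,\xi)$.

Given $(\Sigma,A,X)$, the laws of $\mu+\bar x$ and $\mu'$ are within total variation $\|\bar x\|/d$. Coupling them, and using the same coins for $\mathcal M$, gives
$$
\Pr[y\ne\bar x+\xi]\le\mathbb E\min(1,\|\bar x\|/d)\le2n^{-1/4}. \tag{2}
$$
The last step uses $\Pr[\operatorname{tr}\Sigma>td^2]\le t^{-1/2}$ at $t=\sqrt n$. This tail bound is trivial for $\mathcal P_{\rm sub}$. For $\mathcal P_{\rm diag}$, stability of the Lévy distribution shows that $\operatorname{tr}\Sigma$ has the law of $d^2/\chi_1^2$, which gives the bound. Capping the variances, as we do in Section 3, preserves it.

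**Lemma 2.2 (Decoupling from the sample).** *Let $y'$ have the same conditional law as $y$ given $(\Sigma,A)$, and be conditionally independent of $X$. For every event $E$,*
$$
\Pr[(\Sigma,A,X,y)\in E]\le e^{2n}\Pr[(\Sigma,A,X,y')\in E]+2n\delta .
$$

**Lemma 2.3 (Decoupling from the covariance).** *Let $Z$ be a function of $X$, and let $O$ be computed from $(Z,A)$ and independent randomness. Let $O^w$ be computed in the same way, with the advice frozen to $w\in\{0,1\}^b$. Then $O^w$ is independent of $\Sigma$ given $Z$, and for every event $E$,*
$$
\Pr[(\Sigma,Z,O)\in E]\le2^b\max_w\Pr[(\Sigma,Z,O^w)\in E].
$$

**Lemma 2.4 (Privacy forces error).** *Let $c_1=2^{-10}$, and suppose $n\ge C$, $r\ge Cn$, and $\delta\le1/(Cn)$. Let $L$ be an $r\times d$ matrix determined by $(\Sigma,A,\tilde X)$. Let $F$ be the event that $L\Sigma L^\top=I_r$ and at least $r/2$ coordinates of $Ly$ have magnitude at most $c_1\sqrt r/n$. Then $\Pr[F]\le0.05$. In particular,*
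$$
\Pr\big[L\Sigma L^\top=I_r\ \text{ and }\ \|Ly\|\le c_1r/(2n)\big]\le0.05 .
$$

**Lemma 2.5 (Random subspaces overlap).** *Fix a subspace $U\subseteq\mathbb R^p$ of dimension $m\ge p/2$, with orthogonal projector $P_U$. Let $\mathcal V$ be a uniformly random subspace of dimension $k'\le p/4$. For $1\le q\le k'$ and $0<\eta\le1$, the probability that $\|P_Uv\|\le\eta\|v\|$ on some $q$-dimensional subspace of $\mathcal V$ is at most $2\cdot42^{mq}\,\eta^{(m-k')q}$.*

We first deduce the theorem from these lemmas.

*Proof of Theorem 2.1.* Set
$$
\theta=\frac\zeta{10},\qquad r=\lceil\theta k\rceil,\qquad\eta=2^{-14-(1+\zeta)b/(dk)},\qquad\alpha=\frac{c_1\theta\eta\sqrt{dk}}{80n}.
$$
Apply Lemma 2.4 with the $k$ rows of $L$ forming an orthonormal basis of the range of $\Sigma$. This gives $\|y\|>c_1k/(2n)$ with probability at least $0.95$. It therefore suffices to prove $\Pr[\|y\|\le\alpha]\le0.1$ in the case $\alpha\ge c_1k/(2n)$. For small $c$, this case has $\alpha\ge10\sqrt{k/n}$, so $\Pr[\|\bar x\|>\alpha]\le0.01$.

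*The quiet subspace.* Let $H=\operatorname{span}(\tilde X)^\perp$, which almost surely has dimension $p=d-n+1$. The operator
$$
N=\mathbb E\big[P_H\xi\xi^\top P_H\,\mathbf 1\{\|\xi\|\le2\alpha\}\ \big|\ \tilde X,A\big]
$$
on $H$ has trace at most $4\alpha^2$. The expectation is over $\mu'$ and the coins, so $N$ is defined for every advice string. Let $U\subseteq H$ be spanned by eigenvectors for its $m=p-\lceil\theta d\rceil$ smallest eigenvalues. Then $U$ is a function of $(\tilde X,A)$, and
$$
u^\top Nu\le\frac{4\alpha^2}{\theta d}\qquad\text{for every unit vector }u\in U. \tag{3}
$$

*The quiet subspace overlaps the range of $\Sigma$.* Let $\mathcal V=\operatorname{range}(\Sigma)\cap H$. By invariance under rotations that fix $\tilde X$, the subspace $\mathcal V$ is uniform of dimension $k'=k-n+1$ in $H$, given $\tilde X$.

Let $E$ be the event that the $r$-th largest eigenvalue of $P_U\Sigma P_U=P_UP_{\mathcal V}P_U$ is below $\eta^2$. On $E$, we have $\|P_Uv\|\le\eta\|v\|$ on a subspace of $\mathcal V$ of dimension $q=k'-r+1$. For small $c$,
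$$
(m-k')q\ge(1-2\theta)^2dk\ge\frac{dk}{1+\zeta}.
$$
Lemma 2.3, with $Z=\tilde X$ and $O=U$, and Lemma 2.5 now give
$$
\Pr[E]\le2^b\cdot2\cdot42^{dk}\cdot2^{-7dk-b}\le0.01 .
$$

*The overlap violates privacy.* Outside $E$, choose orthonormal eigenvectors $u_1,\dots,u_r\in U$ of $P_U\Sigma P_U$ with eigenvalues $s_j^2\ge\eta^2$. Let $L$ have rows $u_j^\top/s_j$, so that $L\Sigma L^\top=I_r$. On $E$, set $L=0$. By (N1), (N2), and (3),
$$
\mathbb E\big[\|L\xi\|^2\,\mathbf 1\{\|\xi\|\le2\alpha\}\big]\le\frac{4r\alpha^2}{\theta d\eta^2},\qquad\mathbb E\|L\bar x\|^2\le\frac rn .
$$
Apply Markov's inequality to both quantities, and use (2) and the bound on $\|\bar x\|$. Outside an event of probability $0.04$, the inequality $\|y\|\le\alpha$ implies $\|\xi\|\le2\alpha$ and then
$$
\|Ly\|\le\frac{20\alpha}{\eta}\sqrt{\frac r{\theta d}}+10\sqrt{\frac rn}\le\frac{c_1r}{4n}+\frac{c_1r}{4n}.
$$
The second term is bounded using $r/n\ge\theta/c$. By Lemma 2.4, $\Pr[\|y\|\le\alpha]\le0.01+0.04+0.05$. ∎

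### 2.1 Decoupling

*Proof of Lemma 2.2.* Condition on $(\Sigma,A)$, so that the $x_i$ are independent. Let $Q_i$ be the law of $(y,x_1,\dots,x_i)$, and let $Q_i'=Q_{i-1}\otimes\operatorname{law}(x_i)$. The law $Q_i'$ arises by running the mechanism with $x_i$ replaced by an independent copy. Privacy thus gives $Q_i(B)\le e\,Q_i'(B)+\delta$ for every $B$.

Let $B_i$ be the positive set in a Hahn decomposition of $Q_i-e^2Q_i'$. Then $Q_i(B_i)\le e^{-1}Q_i(B_i)+\delta$, so $Q_i(B_i)\le2\delta$. Outside $B_i$, we have $Q_i\le e^2Q_i'$ as measures.

By induction, the restriction of $Q_i$ to the event that none of $B_1,\dots,B_i$ occurs is at most $e^{2i}\operatorname{law}(y)\otimes\operatorname{law}(x_1,\dots,x_i)$. Take $i=n$, add back the excluded probability $2n\delta$, and average over $(\Sigma,A)$. ∎

*Proof of Lemma 2.3.* The variable $O^w$ is computed from $Z$ and randomness independent of $(\Sigma,X)$, which gives the conditional independence. Since $O$ always equals one of the $O^w$, the inequality is a union bound. ∎

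### 2.2 Privacy forces error

*Proof of Lemma 2.4.* All events below are intersected with $\{L\Sigma L^\top=I_r\}$. Put
$$
h=\sqrt n\,L\bar x,\qquad z=\sqrt n\,Ly,\qquad\nu=\sqrt n\,L\xi,\qquad\beta=c_1\sqrt{r/n}.
$$
For large $C$ we have $\beta\ge4$. By (N2), $h$ is standard Gaussian given $(\Sigma,A,\tilde X,\xi)$. Let $\phi$ clip a real number to $[-2\beta,2\beta]$, and use the test
$$
\mathcal T=\sum_{j\le r}\phi(z_j)h_j .
$$

**OUT case.** Replace $y$ by $y'$. Given $(\Sigma,A,\tilde X,y')$, the test is then a centered Gaussian of variance at most $4\beta^2r=4c_1^2r^2/n$. It reaches $r/128$ with probability at most $e^{-8n}$. By Lemma 2.2, the actual test satisfies
$$
\Pr[\mathcal T\ge r/128]\le e^{-6n}+2n\delta .
$$

**IN case.** When $y=\bar x+\xi$, we have $z=h+\nu$, and so
$$
\mathcal T=\sum_j\phi(\nu_j)h_j+\sum_j\big(\phi(z_j)-\phi(z_j-h_j)\big)h_j .
$$
By the same Gaussian tail bound, the first sum is at least $-r/128$ except with probability $e^{-8n}$.

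Every term of the second sum is nonnegative because $\phi$ is nondecreasing. A term equals $h_j^2$ whenever $|z_j|\le\beta$ and $|h_j|\le4$. Since $\Pr[1/4\le|h_j|\le4]\ge0.8$, at least $3r/4$ indices satisfy $1/4\le|h_j|\le4$, except with probability $O(1/r)$. On $F$, at least $r/4$ of these also have $|z_j|\le\beta$. The second sum is then at least $r/64$, and $\mathcal T\ge r/128$.

Combining the two cases with (2),
$$
\Pr[F]\le2n^{-1/4}+e^{-8n}+O(1/r)+e^{-6n}+2n\delta\le0.05 .
$$
Finally, if $\|Ly\|\le c_1r/(2n)$, then at most $r/4$ coordinates of $Ly$ exceed $c_1\sqrt r/n$ in magnitude, so $F$ occurs. ∎

### 2.3 Overlap with a random subspace

*Proof of Lemma 2.5.* Realize $\mathcal V$ as the column span of a standard Gaussian $p\times k'$ matrix $G$. The span is independent of $\|G\|_{\rm op}$. Moreover, $\mathbb E\|G\|_{\rm op}\le\sqrt p+\sqrt{k'}\le1.5\sqrt p$. At the cost of a factor of $2$, we may therefore intersect the event with $\{\|G\|_{\rm op}\le3\sqrt p\}$.

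On this intersection, some $k'\times q$ matrix $O$ with orthonormal columns has $\|P_UGO\|_{\rm op}\le3\eta\sqrt p$. Such matrices have an $\eta$-net in operator norm of size at most $(3/\eta)^{k'q}$. Some net point $O_0$ then has $\|P_UGO_0\|_{\rm op}\le6\eta\sqrt p$, and hence $\|P_UGO_0\|_F^2\le72\eta^2mq$.

For fixed $O_0$, this squared norm is $\chi^2_{mq}$. The bound $\Pr[\chi^2_\ell\le t\ell]\le(et)^{\ell/2}$ shows that the inequality has probability at most $(14\eta)^{mq}$. A union bound over the net finishes the proof. ∎

## 3 Lower bound for diagonal covariance with advice

Under $\mathcal P_{\rm diag}$ we can write $\sigma_j=1/u_j$, where the $u_j$ are independent with density $\varphi(u)=\sqrt{2/\pi}\,e^{-u^2/2}$ on $(0,\infty)$. Given $k$, put $\gamma=k/d$. The *capped prior* instead sets $\sigma_j=1/\max(u_j,\gamma)$.

**Theorem 3.1.** *Let $n\ge C$ and $\delta\le c/n$, and let $k$ be an even integer with $Cn(n+b)\le k\le d/4$. Under either $\mathcal P_{\rm diag}$ or the capped prior, every $b$-bit scheme satisfies*
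$$
\Pr\Big[\|\hat\mu-\mu\|\ge\frac{c\,d^{3/2}}{n\sqrt k}\Big]\ge0.9 .
$$

Let $\Phi$ be the continuous function that vanishes outside $[\gamma,1]$ and has slope $1$ on $(\gamma,2\gamma)$, slope $0$ on $(2\gamma,1/2)$, and slope $-2\gamma$ on $(1/2,1)$. Set $\Phi'=0$ at the breakpoints. Define the scores and the selection vector by
$$
V_j=\frac{\Phi'(u_j)}{\varphi(u_j)},\qquad s_j=\mathbf 1\{|y_j|>\tau\},\qquad\text{where }\tau=\frac{c_1d}{3n\sqrt k}.
$$
Under both priors, $V$ is a function of $\Sigma$. The next two lemmas assume the hypotheses of Theorem 3.1.

**Lemma 3.2 (Accuracy gives a large score).** $\Pr\big[\|y\|\le\tau\sqrt d/8\ \text{ and }\ \langle s,V\rangle<k/8\big]\le0.06$.

**Lemma 3.3 (The score is small).** $\Pr[\langle s,V\rangle\ge k/8]\le0.02$.

*Proof of Theorem 3.1.* Adding the two bounds gives $\Pr[\|y\|\le\tau\sqrt d/8]\le0.08$. ∎

### 3.1 From accuracy to selection

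*Proof of Lemma 3.2.* Let $J=\{j:\gamma<u_j<2\gamma\}$. Since $\varphi\ge0.7$ on $[0,1/2]$, the binomial variable $|J|$ has mean at least $0.7k$. Thus $|J|\ge r:=k/2$ with probability at least $0.99$.

On that event, let $L$ have rows $u_je_j^\top$ for the first $r$ indices $j\in J$. Otherwise let $L=0$. By Lemma 2.4, with probability at least $0.94$, more than $k/4$ indices $j\in J$ satisfy
$$
|y_j|>\frac{c_1\sqrt r}{2\gamma n}\ge\tau .
$$
We have $V_j\ge1$ on $J$. We also have $V_j\ge-5\gamma$ for every $j$, because $\varphi\ge0.48$ on $[0,1]$. If $\|y\|\le\tau\sqrt d/8$, at most $d/64$ coordinates are selected, and
$$
\langle s,V\rangle\ge\frac k4-\frac{5\gamma d}{64}\ge\frac k8 .\qquad∎
$$

### 3.2 Private selection with advice

Split the score as $V_j=T_j+W_j$, where
$$
T_j=\psi_j\sum_{i\le n}\big(u_j^2x_{ij}^2-1\big),\qquad\psi_j=\frac{\Phi(u_j)}{u_j\varphi(u_j)}.
$$
All three variables vanish unless $u_j\in(\gamma,1)$, and there the two priors agree.

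**Claim 3.4.** *We have $\mathbb E[T_j\mid\Sigma]=0$ and $\mathbb E[W_j\mid X]=0$. There is an absolute constant $C_2\ge1$ such that, for $0<\lambda\le1/(12\sqrt n)$,*
$$
\max\big(\mathbb Ee^{\lambda T_j},\ \mathbb Ee^{\lambda W_j}\big)\le\exp(C_2\lambda^2n\gamma).
$$

*Proof.* Given $\Sigma$, the variable $T_j$ has the law of $\psi_j(\chi^2_n-n)$, which proves the first identity.

For $u>\gamma$, the likelihood of the $j$-th column of $X$ is proportional to $\ell(u)=u^n\exp(-u^2\sum_ix_{ij}^2/2)$. Viewing $W_j$ as a function of $u$, differentiation gives $(\Phi\ell)'=W_j\,\varphi\ell$. Hence $\mathbb E[W_j\mid X]$ is proportional to $\int_\gamma^1(\Phi\ell)'\,du=0$.

For the moment bounds, note that $|V_j|\le2$, that $\mathbb EV_j=\int\Phi'=0$, and that $\mathbb EV_j^2=O(\gamma)$. On $(\gamma,1)$ we have $0\le\psi_j\le3\gamma/u_j\le3$, so $\mathbb E\psi_j^2\le9\gamma$. The inequality $\mathbb Ee^{t(\chi_n^2-n)}\le e^{2nt^2}$, valid for $|t|\le1/4$, gives
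$$
\mathbb E[e^{\lambda W_j}\mid\Sigma]\le\exp\big(\lambda V_j+2n\lambda^2\psi_j^2\big).
$$
The exponent has magnitude at most $1$. Applying $e^t\le1+t+t^2$ and averaging gives $\mathbb Ee^{\lambda W_j}\le1+O(\lambda^2n\gamma)$. The calculation for $T_j$ is the same without the term $\lambda V_j$. ∎

*Proof of Lemma 3.3.* Set $\lambda=1/(32C_2n)$ and $c_2=1/(2^{10}C_2)$.

*The advice term.* Let $s'\in\{0,1\}^d$ be any random vector that is independent of $\Sigma$ given $X$. Given $X$, the $W_j$ are independent. By Claim 3.4 and Jensen's inequality, $\mathbb E[e^{\lambda W_j}\mid X]\ge1$ for each $j$. Therefore
$$
\mathbb E\big[e^{\lambda\langle s',W\rangle}\mid X,s'\big]\le\prod_{j\le d}\mathbb E[e^{\lambda W_j}\mid X].
$$
The $j$-th factor depends only on the $j$-th column of $X$, and the columns are independent. So $\mathbb Ee^{\lambda\langle s',W\rangle}\le e^{C_2\lambda^2nk}$, and Markov's inequality gives $\Pr[\langle s',W\rangle\ge k/16]\le e^{-c_2k/n}$. By Lemma 2.3 with $Z=X$ and $O=s$,
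$$
\Pr[\langle s,W\rangle\ge k/16]\le2^be^{-c_2k/n}. \tag{4}
$$

*The privacy term.* Now let $s'$ be the selection computed from $y'$. It is independent of $X$ given $\Sigma$. Given $\Sigma$, the $T_j$ are independent and centered, and the law of $T_j$ depends only on $\sigma_j$. The same calculation, conditioning on $\Sigma$ in place of $X$, gives $\Pr[\langle s',T\rangle\ge k/16]\le e^{-c_2k/n}$. By Lemma 2.2,
$$
\Pr[\langle s,T\rangle\ge k/16]\le e^{2n-c_2k/n}+2n\delta. \tag{5}
$$
Since $k/n\ge C(n+b)$, each of (4) and (5) is at most $0.01$. ∎

## 4 A matching estimator for diagonal covariance

**Theorem 4.1.** *For every $b$ there is a $b$-bit scheme such that, for every $\mu$ and every diagonal $\Sigma$, with probability at least $0.9$,*
$$
\|\hat\mu-\mu\|=\tilde O\bigg(\sqrt{\frac{\operatorname{tr}\Sigma}n}+\Big(1+\sqrt{\frac d{n(n+b)}}\Big)\frac{\operatorname{tr}\Sigma^{1/2}}n\bigg).
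$$

Assume $\Sigma\ne0$, and let $p_j=\sigma_j/\operatorname{tr}\Sigma^{1/2}$. (If $\Sigma=0$, the final step below has zero error for any advice.) The main step is to publish many independent draws from $p$.

**Lemma 4.2 (Private release of many coordinates).** *Let $b\ge10^4$ and $1\le k\le cnb/\log(e/\delta)$. There are a list $S=S(\Sigma,R)\in[d]^k$ with law $p^{\otimes k}$, a $b$-bit advice function, and an algorithm that is $(1,\delta)$-DP for every seed and advice, such that the algorithm outputs $S$ from $\lfloor n/2\rfloor$ samples with probability at least $0.98$.*

*Proof of Theorem 4.1.* For $b\le n$, we use no advice. The unknown-covariance estimator of [DJYZZ24, Theorem 4.1] has error $\tilde O\big(\sqrt{\operatorname{tr}\Sigma/n}+(1+\sqrt d/n)\operatorname{tr}\Sigma^{1/2}/n\big)$ on diagonal covariances with probability $0.99$, which suffices.

For $b>n$, run Lemma 4.2 on half of the sample, with the largest permitted $k\le d$. Let $N_j$ count the occurrences of $j$ in the released list, and set $M=\operatorname{Diag}(1+N_j)$. If no list is released, set $M=I$.

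For the true list $S$, each $N_j$ is binomial, so $\mathbb E[1/(1+N_j)]\le1/(kp_j)$ when $p_j>0$. Consequently,
$$
\operatorname{tr}M\le2d,\qquad\mathbb E\operatorname{tr}(M^{-1}\Sigma)\le\sum_{j:\,p_j>0}\frac{\sigma_j^2}{kp_j}=\frac{(\operatorname{tr}\Sigma^{1/2})^2}k .
$$
Run the estimator of Lemma A.2 with shape $M$ on the other half of the sample. By Markov's inequality, its error is $\tilde O\big(\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{d/k}\,\operatorname{tr}\Sigma^{1/2}/n\big)$ with overall probability at least $0.9$. Since $k=\tilde\Omega(\min(d,nb))$, this is the stated bound. Each record enters only one of the two stages, so the whole estimator is $(1,\delta)$-DP. ∎

### 4.1 Decoding the list

Let $\Omega=[d]^k$. The seed consists of independent $\operatorname{Exp}(1)$ variables $(t_\omega)_{\omega\in\Omega}$ and an independent uniformly random function $f:\Omega\to\{0,1\}^b$. With $P=p^{\otimes k}$, the helper computes
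$$
S=\arg\min_\omega\frac{t_\omega}{P(\omega)}\qquad\text{and publishes}\qquad a=f(S).
$$
A decoder holding a distribution $Q$ on $\Omega$ returns the minimizer of $t_\omega/Q(\omega)$ among those $\omega$ with $f(\omega)=a$.

**Claim 4.3 (Poisson matching, after [LA21]).** *We have $S\sim P$. If $Q$ is fixed independently of the seed and has the same support as $P$, the decoder fails to return $S$ with probability at most $2^{-b/2}+3(\mathrm{KL}(P\|Q)+1)/b$, where $\mathrm{KL}$ is measured in nats.*

*Proof.* The variables $t_\omega/P(\omega)$ are independent exponentials with rates $P(\omega)$. Thus $S\sim P$, and their minimum $t^*$ is $\operatorname{Exp}(1)$ and independent of $S$. Given $(S,t^*)$, each other $t_\omega$ is distributed as $t^*P(\omega)+\operatorname{Exp}(1)$. Hence
$$
\Pr\Big[\frac{t_\omega}{Q(\omega)}\le\frac{t_S}{Q(S)}\ \Big|\ S,t^*\Big]\le t^*\,Q(\omega)\frac{P(S)}{Q(S)}.
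$$
Each such competitor shares the hash of $S$ with probability $2^{-b}$. Given $S$, the failure probability is therefore at most $2^{-b}e^{\imath}$, where $\imath=\ln(P(S)/Q(S))$.

The negative part of $\imath$ has mean at most $\mathbb Ee^{-\imath}=1$, so its positive part has mean at most $\mathrm{KL}(P\|Q)+1$. Apply Markov's inequality at the threshold $(b/2)\ln2$. ∎

### 4.2 Releasing the list

*Proof of Lemma 4.2.* Form $g=\lceil4\ln(1/\delta)\rceil+40$ disjoint groups of $m+1$ samples, where $m=\lfloor n/(2g)\rfloor-1$. Each group computes its coordinate-wise sample standard deviations $\hat\sigma_j$, sets $\hat p_j\propto\hat\sigma_j$, and votes for the list decoded with $Q=\hat p^{\otimes k}$. If this is undefined, it votes for a fixed default.

Let $v$ be the largest vote count. Release the winning list if $v>g/2$ and $v+\operatorname{Lap}(1)>3g/4$. Otherwise release nothing.

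*Privacy.* Changing one record changes at most one vote. If the same list has a strict majority on both datasets, privacy follows from the Laplace mechanism. Otherwise $v\le g/2+1$ on both, and each releases a list with probability at most $e^{1-g/4}\le\delta$.

*Accuracy.* For $\sigma_j>0$, the ratio $\rho_j=\hat\sigma_j/\sigma_j$ has the law of $\sqrt{\chi_m^2/m}$. Thus $\mathbb E\rho_j\le1$. The inequality $\Gamma'(x)/\Gamma(x)\ge\ln x-1/x$ at $x=m/2$ gives $\mathbb E\ln\rho_j\ge-1/m$. By Jensen's inequality,
$$
\mathbb E\,\mathrm{KL}(p\|\hat p)=\mathbb E\Big[\ln\sum_jp_j\rho_j-\sum_jp_j\ln\rho_j\Big]\le\frac1m .
$$
For small $c$, we obtain $\mathbb E\,\mathrm{KL}(P\|Q)\le k/m\le10^{-4}b$. By Claim 4.3, each group votes incorrectly with probability at most $10^{-3}$.

By Markov's inequality, at least $0.9g$ groups vote for $S$ with probability at least $0.99$. In that case the Laplace test fails with probability at most $e^{-0.15g}<0.01$. ∎

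## 5 Lower bound for Mahalanobis error with advice

The Mahalanobis error is finite exactly when $\hat\mu-\mu$ lies in the range of $\Sigma$. As in [GLSUZ26, Section 4], let $\mu\sim\mathcal N(0,I_d)$ and $\Sigma=I-vv^\top$, where $v$ is a uniformly random unit vector. Their span argument extends to advice of any finite length.

**Proposition 5.1.** *If $n\le d-2$, then for every finite $b$, every $b$-bit scheme has finite Mahalanobis error with probability at most $2n\delta$.*

*Proof.* Given $X$, the vector $v$ is uniform on the unit sphere of $\operatorname{span}(X)^\perp$. With the advice frozen, the event $\{y\perp v,\ y\notin\operatorname{span}X\}$ therefore has probability zero. By Lemma 2.3, the same holds with the actual advice.

Given $\Sigma$ and the observed sample, the posterior of $\mu$ has no atoms, so $y\ne0$ almost surely. A fixed nonzero vector almost surely lies outside the span of $n\le d-2$ independent standard Gaussian vectors in $v^\perp$. Hence $\Pr[y'\in\operatorname{span}X]=0$, and Lemma 2.2 gives $\Pr[y\in\operatorname{span}X]\le2n\delta$. ∎

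## Appendix A. Estimation with a given noise shape

**Fact A.1** ([GLSUZ26, Theorem B.1], based on [TCKMS22]). *For $\varepsilon,\delta,\beta\in(0,1)$ and $n\ge C\log(1/(\beta\delta))/\varepsilon$, there is an $(\varepsilon,\delta)$-DP estimator whose error on every $\mathcal N(\mu,\Sigma)$ is, with probability at least $1-\beta$,*
$$
O\bigg(\sqrt{\frac{\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\log(1/\beta)}n}+\frac{\sqrt{d\operatorname{tr}(\Sigma)\log(1/\delta)}\,\log(n/\beta)}{\varepsilon n}\bigg).
$$

**Lemma A.2.** *For every public matrix $M$ with $I\preceq M\preceq11d\,I$, there is a $(1,\delta)$-DP estimator whose error on every $\mathcal N(\mu,\Sigma)$ is, with probability at least $0.99$,*
$$
\tilde O\Big(\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{\operatorname{tr}(M)\operatorname{tr}(M^{-1}\Sigma)}\,/n\Big).
$$

*Proof.* Let $P_\ell$ be the spectral projector of $M$ for the interval $[2^\ell,2^{\ell+1})$. There are $t=O(\log d)$ relevant intervals. Apply Fact A.1 in the range of each $P_\ell$ with parameters $(1/t,\delta/t,0.01/t)$, and add the estimates. Privacy follows by composition. The squared errors add, and
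$$
\sum_\ell\operatorname{rank}(P_\ell)\operatorname{tr}(P_\ell\Sigma)\le\operatorname{tr}(M)\sum_\ell2^{-\ell}\operatorname{tr}(P_\ell\Sigma)\le2\operatorname{tr}(M)\operatorname{tr}(M^{-1}\Sigma).\qquad∎
$$

**Proposition A.3.** *(i) For $n\le k$, we have $\mathfrak R^b(\mathcal P_{\rm sub},n)=\tilde O\big((k+2^{-b/(dk)}\sqrt{dk})/n\big)$. (ii) The blowup of the class of all covariances is $\tilde O\big(1+\sqrt{d/(n+b/d)}\big)$.*

*Proof.* (i) Let $\eta=\max(3\cdot2^{-b/(dk)},\sqrt{k/d})$. If $\eta\ge1$, use Fact A.1. Otherwise the $d\times k$ matrices with orthonormal columns have an operator-norm $\eta$-net of size at most $(3/\eta)^{dk}\le2^b$.

Write $\Sigma=DD^\top$, and let the advice name the net point $\hat D$ nearest to $D$. Take $M=I+\lambda\hat D\hat D^\top$ with $\lambda=\sqrt{d/k}/\eta$. Then
$$
\operatorname{tr}(M)\operatorname{tr}(M^{-1}\Sigma)\le(d+\lambda k)(k/\lambda+\eta^2k)=(k+\eta\sqrt{dk})^2,
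$$
and Lemma A.2 applies.

(ii) Fact A.1 gives blowup $\tilde O(1+\sqrt{d/n})$ without advice. It remains to obtain $\tilde O(\sqrt{d/k})$ when $k=\min(d,\lfloor cb/(d\log d)\rfloor)\ge1$.

For $\Sigma\neq0$, the matrix $N=k\Sigma^{1/2}/\operatorname{tr}\Sigma^{1/2}$ has trace $k$, so at most $k$ of its eigenvalues exceed $1$. Hence $N\preceq I+BB^\top$ for a $d\times k$ matrix $B$ with $\|B\|_F^2\le k$. The advice is $\hat B$, obtained by rounding the entries of $B$ to multiples of $1/d$. This takes $O(dk\log d)$ bits and ensures $\|B-\hat B\|_F\le1$.

The matrix $M=3I+2\hat B\hat B^\top$ satisfies $M\succeq N$ and $\operatorname{tr}M\le11d$. It follows that $\operatorname{tr}(M^{-1}N^2)\le\operatorname{tr}N=k$, that is, $\operatorname{tr}(M^{-1}\Sigma)\le(\operatorname{tr}\Sigma^{1/2})^2/k$. Lemma A.2 completes the proof. ∎

## Appendix B. Derivation of Table 1 and equation (1)

The upper bounds in Table 1 are Proposition A.3(ii) and Theorem 4.1. Both blowups are $\Omega(1)$, since $\Sigma=e_1e_1^\top$ forces error $\Omega(1/\sqrt n)$ even without privacy. This covers the cases below in which $k$ is too large for our theorems.

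**General covariance.** Apply Theorem 2.1 with $\zeta=1$ and $k=\lceil C(n+b/d)\rceil$. Since $b\le dk$, the error is $\Omega(\sqrt{dk}/n)$, while $\mathrm{err}_{\rm known}\le2k/n$. The blowup is thus $\Omega(\sqrt{d/k})$.

**Diagonal covariance.** Let $k$ be the least even integer above $Cn(n+b)$. Under the capped prior, $\mathbb E\operatorname{tr}\Sigma\le2d^2/k$ and $\mathbb E\operatorname{tr}\Sigma^{1/2}=O(d\log d)$. Hence $\mathrm{err}_{\rm known}=O(d\log d/n)$ with probability $0.9$. Theorem 3.1 then gives blowup $\Omega(\sqrt{d/k}/\log d)$.

**Equation (1).** Under $\mathcal P_{\rm diag}$, all $u_j$ exceed $1/(200d)$ with probability at least $0.995$. Markov's inequality on this event gives $\operatorname{tr}\Sigma=O(d^2)$ and $\operatorname{tr}\Sigma^{1/2}=O(d\log d)$ with probability $0.99$. Theorem 4.1 yields the upper bound.

With probability $0.99$, some $\sigma_j$ is at least $d/10$. Given $\Sigma$ and the sample, the corresponding $\mu_j$ is Gaussian with variance at least $d^2/(100n+1)$, so the risk is $\Omega(d/\sqrt n)$. Theorem 3.1 supplies the second term when $k\le d/4$. For larger $k$, that term is $O(d/n)$ and is dominated by the first.
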